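\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Lower Bounds for the Total Variation Distance Given Fr\'echet Means and Variances on Curved Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the total variation distance between two probability measures on a curved space can be when their Fr\'echet means and variances are given. We obtain a closed-form lower bound on $\mathrm{CAT}(\kappa)$ spaces and on manifolds of nonnegative curvature, with no condition on the supports. For equal variances, it is tight on spheres and projective spaces. We also show that the bound known for the real line holds on a complete Riemannian manifold if and only if the manifold is simply connected and nonpositively curved, and we find the best constant in its analogue on a Banach space.
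\end{abstract}

\section{Introduction}
Two distributions whose means are far apart relative to their standard deviations can be distinguished. Lower bounds for the total variation (TV) distance and other $f$-divergences make this quantitative. They also say how far a mean can move when a small fraction of the mass is changed. For directions, rotations, shapes and trees, the mean and the variance are defined as the minimizer and the minimum of the expected squared distance, so the same question arises for such data.

On the real line, tight bounds given means and variances are known for the $\chi^2$-divergence~\cite{CR}, the Kullback--Leibler (KL) divergence~\cite{NS} and the squared Hellinger distance~\cite{NH}. For the TV distance, Nishiyama~\cite{N} proved
\begin{align}
\label{flat}
\TV(P,Q)\geq \frac{a^2}{(\sigma_P+\sigma_Q)^2+a^2},
\end{align}
where $a>0$ is the distance between the means. Equality holds for a three-point pair with one common atom, which also appears in~\cite{FG}. Lasserre~\cite{Las} extended \eqref{flat} to a hierarchy of bounds using higher moments on $\Reals^d$. In nonpositive curvature, Sturm~\cite{St} proved that the mean is a contraction for the Wasserstein distance, and characterized these spaces by a variance inequality. Under a positive upper curvature bound, variance inequalities are available for measures supported in a ball smaller than a hemisphere~\cite{Yo,BBS}, and in nonnegative curvature they follow from extendibility of geodesics~\cite{ALP}. Intrinsic Cram\'er--Rao bounds~\cite{OC} compare infinitesimally close distributions. To our knowledge, neither the analogue of \eqref{flat} on a sphere nor the class of spaces on which \eqref{flat} holds has been determined.

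This paper treats both questions. On a sphere, \eqref{flat} survives as long as its extremal pair fits on a half circle. Past that point, for equal variances, a four-point pair becomes extremal, and the tight bound decreases to zero linearly in the variance. Among spaces in which any two points lie on a line, \eqref{flat} characterizes nonpositive curvature, and so does each of the other three bounds above. On the other hand, \eqref{flat} holds without any loss on positively curved spaces of moderate diameter.

\section{Main Results}
\subsection{Preliminaries}
A \emph{geodesic} is an isometric embedding of an interval, and a \emph{line} is an isometric embedding of $\Reals$. Throughout, $(X,d)$ is a complete metric space in which any two points are joined by a geodesic. All measures are Borel and have finite second moments.

\begin{definition}
Let $P$ and $Q$ have densities $p$ and $q$ with respect to a measure $\mu$. For a convex $f:(0,\infty)\to\Reals$ with $f(1)=0$, the {\em $f$-divergence} is $D_f(P\|Q):=\int qf(p/q)\dif\mu$, with the usual limiting conventions. Two examples are the {\em TV distance} and the {\em triangular discrimination},
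\begin{align}
\TV(P,Q):=1-\int\min\{p,q\}\dif\mu,\qquad \Delta(P,Q):=\frac12\int\frac{(p-q)^2}{p+q}\dif\mu. \nonumber
\end{align}
\end{definition}

\begin{definition}
For a finite measure $\mu$ on $X$, put $F_\mu(y):=\int d(x,y)^2\dif\mu(x)$. The {\em (Fr\'echet) variance} of a probability measure $P$ is $\sigma_P^2:=\inf F_P$, and every minimizer of $F_P$ is a {\em (Fr\'echet) mean} of $P$. Following~\cite{N}, we write $(P,Q)\in\set{P}[m_P,\sigma_P;m_Q,\sigma_Q]$ if $m_P$ is a mean of $P$, $m_Q$ is a mean of $Q$, and the variances are $\sigma_P^2$ and $\sigma_Q^2$. We set
\begin{align}
a:=d(m_P,m_Q),\qquad s:=\sigma_P+\sigma_Q. \nonumber
\end{align}
\end{definition}

\begin{definition}
For $L\in(0,\infty]$, the class $\set{C}_L$ consists of the $\mathrm{CAT}(\pi^2/L^2)$ spaces together with the complete Riemannian manifolds of nonnegative sectional curvature and injectivity radius at least $L$.
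\end{definition}

Recall that $X$ is $\mathrm{CAT}(\pi^2/L^2)$ if distances in every geodesic triangle of perimeter less than $2L$ are at most the corresponding distances in the triangle with the same side lengths on the round $2$-sphere of intrinsic diameter $L$. For $L=\infty$, the sphere is replaced by the plane. A $\mathrm{CAT}(\kappa)$ space is $\mathrm{CAT}(\kappa')$ for all $\kappa'\geq\kappa$~\cite[Theorem II.1.12]{BH}.

\begin{definition}
Let $0<k\leq1$. The space $X$ satisfies the {\em variance inequality with constant $k$} if
\begin{align}
\label{vi}
F_R(z)\geq\sigma_R^2+k\,d(z,m)^2
\end{align}
for every probability measure $R$, every mean $m$ of $R$, and every $z\in X$.
\end{definition}

\subsection{Lower bounds for the TV distance}
In the first theorem, the geometry enters only through $L$. The means need not be unique.

\begin{theorem}\label{th1}
Let $X\in\set{C}_L$ and $0<a\leq L$.
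\begin{enumerate}[(a)]
\item Every $(P,Q)\in\set{P}[m_P,\sigma_P;m_Q,\sigma_Q]$ satisfies
\begin{align}
\label{main}
\TV(P,Q)\geq p:=
\begin{dcases}
\frac{a^2}{s^2+a^2}, & s^2+a^2\leq aL,\\
\frac{2aL-a^2-s^2}{L^2}, & aL\leq s^2+a^2\leq 2aL,\\
0, & s^2+a^2\geq 2aL.
\end{dcases}
\end{align}
\item In the first range, if $X$ contains a geodesic of length $(s^2+a^2)/a$, then equality holds for a three-point pair with the prescribed $a,\sigma_P,\sigma_Q$, of the form
\begin{align}
P=(1-p,\;p,\;0),\qquad Q=(1-p,\;0,\;p). \nonumber
\end{align}
\item In the second range, let $\sigma_P=\sigma_Q$. If $X$ contains an isometric copy of a circle of length $2L$, then equality holds for a four-point pair with the prescribed $a,\sigma_P,\sigma_Q$, of the form
\begin{align}
P=(1-p-q,\;q,\;p,\;0),\qquad Q=(1-p-q,\;q,\;0,\;p),\qquad q:=\frac12\Bigl(\frac aL-p\Bigr). \nonumber
\end{align}
\item In the third range, let $\sigma_P^2=\sigma_Q^2$ be the variance of some probability measure on $X$. If $X$ is compact and homogeneous and contains a circle as in (c), then equality holds for a pair with $P=Q$ and the prescribed $a,\sigma_P,\sigma_Q$.
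\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec1}.
\end{proof}

\begin{remark}
Spheres, real and complex projective spaces, $SO(3)$ and flat tori satisfy all the hypotheses of Theorem~\ref{th1}, with $L$ the injectivity radius. On spheres and projective spaces, $L$ is also the diameter, and any two pairs of points at distance $a$ are congruent. There, \eqref{main} is the exact minimum for all means and every admissible common variance.

For unequal variances in the last two ranges, \eqref{main} is the best bound on these spaces that depends only on $a$ and $s$, but we do not determine the minimum for each $(\sigma_P,\sigma_Q)$.
\end{remark}

\begin{remark}
Take $P=Q$, with variance $\sigma^2<L^2/4$. Any two means are within distance $2\sigma<L$, so \eqref{main} shows that the set of means has diameter at most $L-\sqrt{L^2-4\sigma^2}$. This is sharp by Item (c).

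For $L=\infty$ and $t:=\TV(P,Q)$, the bound reads $\sqrt{1-t}\,a\leq\sqrt t\,s$. The Wasserstein contraction~\cite[Theorem 6.3]{St} and the Cauchy--Schwarz inequality give the weaker $(1-t)a\leq\sqrt t\,s$.
\end{remark}

We turn to the spaces on which the bounds of the real line hold. Let $B_f(a,\sigma_P,\sigma_Q)$ be the infimum of $D_f$ over pairs on $\Reals$ whose means differ by at least $a$ and whose variances are at most $\sigma_P^2$ and $\sigma_Q^2$. For $0<k\leq1$, consider the property
\begin{align}
\label{kbound}
D_f(P\|Q)\geq B_f(ka,\sigma_P,\sigma_Q)\quad\mbox{for all $P,Q$ on $X$ and all their means $m_P\neq m_Q$.}
\end{align}
By~\cite{N}, for the TV distance this means $\TV(P,Q)\geq k^2a^2/(s^2+k^2a^2)$.

\begin{theorem}\label{th2}
Let $0<k\leq1$.
\begin{enumerate}[(a)]
\item If $X$ satisfies the variance inequality with constant $k$, then \eqref{kbound} holds for every $f$.
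\item Suppose that any two points of $X$ lie on a line, or that $X$ is a complete Riemannian manifold. Suppose also that $D_f\geq C\Delta$ for some $C>0$. Then \eqref{kbound} for this one $f$ implies the variance inequality with constant $k$.
\item Under the hypotheses of (b), property \eqref{kbound} holds with $k=1$ if and only if $X$ is $\mathrm{CAT}(0)$. If $X$ is a Banach space, then \eqref{kbound} holds if and only if
\begin{align}
\label{banach}
\frac{\|x+y\|^2+\|x-y\|^2}{2}\geq\|x\|^2+k\|y\|^2\quad\mbox{for all }x,y\in X.
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec2}.
\end{proof}

\begin{remark}
The condition $D_f\geq C\Delta$ holds for the TV distance, the squared Hellinger distance, the KL-divergence and the $\chi^2$-divergence. Each of the four bounds on the real line therefore characterizes Cartan--Hadamard manifolds among complete Riemannian manifolds, and Hilbert spaces among Banach spaces.

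For $\ell^r$ with $1<r\leq2$, the largest constant in \eqref{banach} is $r-1$~\cite{BCL}. Hence Fr\'echet means in $\ell^r$ satisfy
\begin{align}
\TV(P,Q)\geq\frac{(r-1)^2a^2}{s^2+(r-1)^2a^2}, \nonumber
\end{align}
and $r-1$ cannot be increased. For $r>2$, no $k>0$ works, as one sees from disjointly supported $x$ and $y$ with $y\to0$.
\end{remark}

The hypothesis on $X$ in Item (b) cannot be removed, since the next result applies to spherical caps.

\begin{proposition}\label{prop1}
Inequality \eqref{flat} holds on every $\mathrm{CAT}(1)$ space of diameter at most $3/2$. It fails on some $\mathrm{CAT}(1)$ space of diameter $\pi/2$.
\end{proposition}
\begin{proof}
The proof is given in Section~\ref{sec3}.
\end{proof}
We do not know the exact critical diameter in $[3/2,\pi/2]$.

\section{Proof of Theorem~\ref{th1}}
\label{sec1}
\subsection{Proofs of Lemmas}
Fix a geodesic $\gamma:[0,a]\to X$ from $m_P$ to $m_Q$. Put $r_P(x):=d(x,m_P)$, $r_Q(x):=d(x,m_Q)$, and define the Borel functions
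\begin{align}
u(x)&:=\liminf_{n\to\infty}\frac n2\Bigl(r_P(x)^2-d\bigl(x,\gamma(1/n)\bigr)^2\Bigr), \nonumber\\
v(x)&:=\liminf_{n\to\infty}\frac n2\Bigl(r_Q(x)^2-d\bigl(x,\gamma(a-1/n)\bigr)^2\Bigr). \nonumber
\end{align}
For $b,c\geq0$, let
\begin{align}
\phi_b:=r_P^2+2bu+b^2,\qquad \psi_c:=r_Q^2+2cv+c^2. \nonumber
\end{align}

\begin{lemma}\label{lem1}
We have $\int u\,\dif P\leq0$ and $\int v\,\dif Q\leq0$. Moreover, $\phi_b\geq(r_P-b)^2$, $\psi_c\geq(r_Q-c)^2$, and
\begin{align}
\int\phi_b\,\dif P\leq\sigma_P^2+b^2,\qquad\int\psi_c\,\dif Q\leq\sigma_Q^2+c^2. \nonumber
\end{align}
\end{lemma}
\begin{proof}
By the triangle inequality, the $n$-th term in the definition of $u$ has absolute value at most $r_P+1/(2n)$. Thus $|u|\leq r_P$, which gives $\phi_b\geq(r_P-b)^2$. The $P$-integral of that term is nonpositive, because $m_P$ minimizes $F_P$. Fatou's lemma gives $\int u\,\dif P\leq0$, and the bound on $\int\phi_b\,\dif P$ follows. The argument for $Q$ is the same.
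\end{proof}

The next lemma concerns only the geodesic $\gamma$, and not the measures. Extended geodesics were combined with nonnegative curvature in~\cite{ALP} to prove variance inequalities. Here only $\gamma$ is extended, and in the $\mathrm{CAT}$ case the extension takes place on the comparison sphere.

\begin{lemma}\label{lem2}
Let $X\in\set{C}_L$, and let $b,c\geq0$ satisfy $l:=a+b+c\leq L$. Then
\begin{align}
\label{point}
\sqrt{\phi_b(x)}+\sqrt{\psi_c(x)}\geq l\quad\mbox{for all }x\in X.
\end{align}
\end{lemma}
\begin{proof}
First let $X$ be a manifold of nonnegative curvature. We use Toponogov's hinge theorem~\cite[Theorem 2.2]{CE}: if two minimizing geodesics of lengths $l_1,l_2$ leave a point at angle $\alpha$, then the squared distance between their endpoints is at most $l_1^2+l_2^2-2l_1l_2\cos\alpha$.

Extend $\gamma$ to $[-b,a+c]$. The extension is minimizing, since $l$ does not exceed the injectivity radius. Let $\alpha$ be the angle at $m_P$ between $\gamma$ and a minimizing geodesic to $x$ (any angle if $x=m_P$). The hinge theorem for $x$ and $\gamma(1/n)$ gives
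\begin{align}
\label{angle}
u(x)\geq r_P(x)\cos\alpha.
\end{align}
For $x$ and $\gamma(-b)$, it gives
\begin{align}
d(x,\gamma(-b))^2\leq r_P(x)^2+2b\,r_P(x)\cos\alpha+b^2\leq\phi_b(x). \nonumber
\end{align}
Likewise $d(x,\gamma(a+c))^2\leq\psi_c(x)$. Since $d(\gamma(-b),\gamma(a+c))=l$, the triangle inequality yields \eqref{point}.

Now let $X$ be $\mathrm{CAT}(\pi^2/L^2)$, and hence $\mathrm{CAT}(\pi^2/l^2)$. If $r_P(x)+r_Q(x)+a\geq2l$, then Lemma~\ref{lem1} gives
\begin{align}
\sqrt{\phi_b(x)}+\sqrt{\psi_c(x)}\geq r_P(x)+r_Q(x)-b-c\geq l. \nonumber
\end{align}
Otherwise, the triangle with vertex $x$ and opposite side $\gamma$ has a comparison triangle, with vertex $\bar x$ and side $\bar\gamma$, on the sphere of diameter $l$. We have $d(x,\gamma(r))\leq d(\bar x,\bar\gamma(r))$ for $0\leq r\leq a$, with equality at both ends. Therefore $u(x)$ and $v(x)$ are at least the corresponding quantities for $\bar x$ and $\bar\gamma$. The sphere has positive curvature and injectivity radius $l$, so \eqref{point} follows from the first case.
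\end{proof}

\begin{lemma}\label{lem3}
Let $\zeta:I\to X$ be a geodesic. There is a $1$-Lipschitz function $\xi:X\to\Reals$ with $\xi(\zeta(r))=r$ for $r\in I$. If $P$ is the image under $\zeta$ of a probability measure on $I$ with mean $m$ and variance $\sigma^2$, then
\begin{align}
F_P(y)\geq\sigma^2+(\xi(y)-m)^2, \nonumber
\end{align}
with equality on $\zeta(I)$. In particular, $\zeta(m)$ is a mean of $P$, and $\sigma_P=\sigma$.
\end{lemma}
\begin{proof}
Take the McShane extension $\xi(y):=\inf_{r\in I}\{r+d(y,\zeta(r))\}$. Then $d(y,\zeta(r))^2\geq(\xi(y)-r)^2$, with equality for $y\in\zeta(I)$. Integrate over $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
\begin{proof}
We begin with Item (a). If $s=0$, then $P$ and $Q$ are distinct Dirac measures, and $\TV(P,Q)=1=p$. Let $s>0$, and choose
\begin{align}
l:=\min\Bigl\{L,\frac{s^2+a^2}{a}\Bigr\}\geq a,\qquad b:=\frac{\sigma_P}{s}(l-a),\qquad c:=\frac{\sigma_Q}{s}(l-a). \nonumber
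\end{align}
The common part $\nu:=P\wedge Q$ has mass $1-t$, where $t:=\TV(P,Q)$. Lemma~\ref{lem2}, Minkowski's inequality and Lemma~\ref{lem1} give
\begin{align}
l\sqrt{1-t}&\leq\Bigl(\int\phi_b\,\dif\nu\Bigr)^{1/2}+\Bigl(\int\psi_c\,\dif\nu\Bigr)^{1/2} \nonumber\\
&\leq\sqrt{\sigma_P^2+b^2}+\sqrt{\sigma_Q^2+c^2}=\sqrt{s^2+(l-a)^2}. \nonumber
\end{align}
The second inequality uses $\phi_b,\psi_c\geq0$ and $\nu\leq P,Q$. Hence $t\geq(2al-a^2-s^2)/l^2$, which proves \eqref{main}.

For Item (b), the case $s=0$ is again given by Dirac measures. For $s>0$, identify the geodesic with $[0,l]$, where $l=(s^2+a^2)/a$. Let $x_0:=l\sigma_P/s$ and
\begin{align}
P=(1-p)\delta_{x_0}+p\delta_0,\qquad Q=(1-p)\delta_{x_0}+p\delta_l. \nonumber
\end{align}
This is the pair of~\cite{N}. On the interval, its means differ by $pl=a$. Since $p(1-p)l^2=s^2$, its variances are $\sigma_P^2$ and $\sigma_Q^2$. By Lemma~\ref{lem3}, the same holds in $X$.

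For Item (c), identify the circle with $\Reals/2L\mathbb{Z}$. In the second range we have $0\leq p\leq a/L$, so that $q\geq0$ and $p+q\leq a/L\leq1$. Let
\begin{align}
P=(1-p-q)\delta_0+q\delta_{-L}+p\delta_{-L/2},\qquad Q=(1-p-q)\delta_0+q\delta_{L}+p\delta_{L/2}. \nonumber
\end{align}
The points $L$ and $-L$ coincide, so $\TV(P,Q)=p$. The measure $Q$ lies on the geodesic $[0,L]$. There its mean is $qL+pL/2=a/2$, and its variance is
\begin{align}
qL^2+\frac{pL^2}{4}-\frac{a^2}{4}=\frac{2aL-pL^2-a^2}{4}=\frac{s^2}{4}. \nonumber
\end{align}
By symmetry, $P$ has mean $-a/2$ and variance $s^2/4$ on the geodesic $[-L,0]$. Lemma~\ref{lem3} transfers these values to $X$, and the two means are at distance $a$.

For Item (d), the last construction with $p=0$ gives a measure $P_0$ with variance $a(2L-a)/4$ and two means at distance $a$. Let $U$ be the isometry-invariant probability measure on $X$. Then $F_U$ is the constant $\sigma_U^2$, and every probability measure $R$ satisfies $\sigma_R^2\leq\int F_R\,\dif U=\sigma_U^2$. The prescribed variance therefore lies in $[a(2L-a)/4,\sigma_U^2]$. The mixtures of $P_0$ and $U$ keep both means, and their variances fill this interval.
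\end{proof}

\section{Proof of Theorem~\ref{th2}}
\label{sec2}
\subsection{Proofs of Lemmas}
Define
\begin{align}
c_f:=\inf\; D_f(P_0\|Q_0)\max\Bigl\{\int x^2\dif P_0,\int x^2\dif Q_0\Bigr\}, \nonumber
\end{align}
where $P_0$ and $Q_0$ range over probability measures on $\Reals$ with means $1$ and $0$, respectively.

\begin{lemma}\label{lem4}
If $D_f\geq C\Delta$ with $C>0$, then $0<c_f<\infty$, and \eqref{kbound} implies
\begin{align}
\label{weak}
c_fk^2a^2\leq D_f(P\|Q)\bigl(\max\{\sigma_P^2,\sigma_Q^2\}+k^2a^2\bigr).
\end{align}
\end{lemma}
\begin{proof}
The pair supported on $\{-2,2\}$ shows that $c_f<\infty$. By the Cauchy--Schwarz inequality,
\begin{align}
1=\Bigl(\int x\,\dif(P_0-Q_0)\Bigr)^2\leq2\Delta(P_0,Q_0)\int x^2\dif(P_0+Q_0), \nonumber
\end{align}
so $c_f\geq C/4$. Consider a pair on $\Reals$ whose means differ by $a'\geq ka>0$ and whose variances are at most $\sigma^2$. An affine map sends its means to $1$ and $0$, and then its second moments are at most $1+\sigma^2/a'^2$. Its divergence is thus at least $c_fk^2a^2/(\sigma^2+k^2a^2)$, and \eqref{weak} follows.
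\end{proof}

Means need not exist in a general complete space. The following lemma, proved in Appendix~\ref{appA}, allows us to apply \eqref{weak} nevertheless.

\begin{lemma}\label{lem5}
Let $P$ and $Q$ be probability measures on $X$, and let $o\in X$. There are finite measures $\mu_j$ with $\int(1+d(o,x)^2)\dif\mu_j\to0$ such that both $F_P+F_{\mu_j}$ and $F_Q+F_{\mu_j}$ attain their infima.
\end{lemma}

\subsection{Proof of Theorem~\ref{th2}}
\begin{proof}
For Item (a), we use the function
\begin{align}
g:=\frac{r_P^2-r_Q^2+a^2}{2a}, \nonumber
\end{align}
a normalized quasi-inner product in the sense of~\cite{BN}. The triangle inequality gives $|g|\leq r_P$ and $|g-a|\leq r_Q$. So the variances of $g$ under $P$ and $Q$ are at most $\sigma_P^2$ and $\sigma_Q^2$. By \eqref{vi},
\begin{align}
\int g\,\dif Q-\int g\,\dif P=\frac{(F_Q(m_P)-\sigma_Q^2)+(F_P(m_Q)-\sigma_P^2)}{2a}\geq ka. \nonumber
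\end{align}
The data processing inequality for $g$ now gives \eqref{kbound}.

We turn to Item (b). By \eqref{weak} with $P=Q$, no measure has two means. On a complete Riemannian manifold, two different minimizing geodesics with the same endpoints have different midpoints. By Lemma~\ref{lem3}, both midpoints would be means of one measure, so minimizing geodesics are unique. The points joined to a given point by at least two minimizing geodesics are dense in its cut locus~\cite{Wo}. Hence all cut loci are empty, and any two points lie on a line. It suffices to treat spaces with this property.

The idea is that a small distant mass tilts $F_R$, while \eqref{weak} limits the motion of the minimizer. The link between tilt stability and quadratic growth is familiar in Euclidean optimization~\cite{DL}.

Let $m$ be a mean of $R$, let $z\neq m$, and put $r:=d(m,z)$. It is enough to prove \eqref{vi} for $(1-\epsilon)R+\epsilon\delta_m$ and to let $\epsilon\to0$. We may thus assume that
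\begin{align}
\label{strong}
F_R(y)\geq\sigma_R^2+\epsilon\,d(y,m)^2\quad\mbox{for all }y\in X.
\end{align}
Let $\zeta$ be a line with $\zeta(0)=m$ and $\zeta(r)=z$. Fix $\lambda>1$. Choose $P_0$ and $Q_0$ on $\Reals$ with means $1$ and $0$, second moments at most $V$, and $D_0:=D_f(P_0\|Q_0)$ satisfying $D_0V<\lambda^2c_f$. For $T>0$, let $P^T$ and $Q^T$ be their images under $x\mapsto\zeta(Tx)$. For $\theta>0$, set
\begin{align}
P_\theta:=\frac{R+(\theta/T)P^T}{1+\theta/T},\qquad Q_\theta:=\frac{R+(\theta/T)Q^T}{1+\theta/T}. \nonumber
\end{align}
Joint convexity of $D_f$ and a direct calculation give
\begin{align}
\label{small}
D_f(P_\theta\|Q_\theta)\leq\frac{\theta D_0}{T},\qquad \max\{F_{P_\theta}(m),F_{Q_\theta}(m)\}\leq\sigma_R^2+\theta TV.
\end{align}

Apply Lemma~\ref{lem5} to $P_\theta$ and $Q_\theta$, and let $y_j$ and $y_j'$ be the respective minimizers. Since $F_{\mu_j}$ is nonnegative and tends to $0$ pointwise, these are minimizing sequences for $F_{P_\theta}$ and $F_{Q_\theta}$. By Lemma~\ref{lem3}, $m$ minimizes $F_{Q^T}$, so \eqref{strong} forces $y_j'\to m$.

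The normalizations of $P_\theta+\mu_j$ and $Q_\theta+\mu_j$ have means $y_j$ and $y_j'$. By joint convexity, their divergence is at most $\theta D_0/T$. By \eqref{small}, their variances are at most $\sigma_R^2+\theta TV+o(1)$. For $T>\theta D_0/c_f$, inequality \eqref{weak} gives
\begin{align}
\Bigl(c_f-\frac{\theta D_0}{T}\Bigr)k^2\limsup_{j}d(y_j,m)^2\leq\frac{\theta D_0\sigma_R^2}{T}+\theta^2D_0V. \nonumber
\end{align}
Therefore, for each fixed $\theta>0$ and all large $T$,
\begin{align}
\label{move}
\limsup_j d(y_j,m)\leq\frac{\lambda\theta}{k}.
\end{align}

Now put
\begin{align}
H(y):=\frac{F_{P^T}(y)-F_{P^T}(m)}{T},\qquad\Phi(\theta):=\inf_y\{F_R(y)+\theta H(y)\}. \nonumber
\end{align}
Lemma~\ref{lem3} gives $H(y)\geq-2\xi(y)\geq-2d(y,m)$ and $H(z)=-2r+r^2/T$. The function $F_R+\theta H$ is an increasing affine function of $F_{P_\theta}$, so $(y_j)$ is a minimizing sequence for it. For $0\leq\theta'<\theta$, evaluating $F_R+\theta'H$ at $y_j$ and using \eqref{move} yields
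\begin{align}
\Phi(\theta')\leq\Phi(\theta)+2(\theta-\theta')\frac{\lambda\theta}{k}. \nonumber
\end{align}
Sum this over consecutive points of the grid $\theta_i=ikr/n$, $0\leq i\leq n$, with $T$ large enough for all of them. We obtain
\begin{align}
\sigma_R^2=\Phi(0)\leq\Phi(kr)+\lambda kr^2\Bigl(1+\frac1n\Bigr)\leq F_R(z)-2kr^2+\frac{kr^3}{T}+\lambda kr^2\Bigl(1+\frac1n\Bigr). \nonumber
\end{align}
Letting $T\to\infty$, then $n\to\infty$, and then $\lambda\to1$ proves \eqref{vi}.

It remains to prove Item (c). By (a) and (b), property \eqref{kbound} is equivalent to \eqref{vi}. Complete $\mathrm{CAT}(0)$ spaces satisfy \eqref{vi} with $k=1$~\cite[Proposition 4.4]{St}. Conversely, let $m$ be the midpoint of a geodesic from $x$ to $y$. For $R=(\delta_x+\delta_y)/2$ and $k=1$, inequality \eqref{vi} reads
\begin{align}
d(z,m)^2\leq\tfrac12d(z,x)^2+\tfrac12d(z,y)^2-\tfrac14d(x,y)^2, \nonumber
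\end{align}
which characterizes $\mathrm{CAT}(0)$ spaces~\cite{St}.

In a Banach space, \eqref{vi} for $R=(\delta_x+\delta_{-x})/2$ and $m=0$ is \eqref{banach}. Conversely, \eqref{banach} makes the continuous function $\tau\mapsto F_R(m+\tau(z-m))-k\tau^2\|z-m\|^2$ midpoint convex, and hence convex. If $m$ is a mean of $R$, its right derivative at $0$ is nonnegative. Comparing its values at $0$ and $1$ gives \eqref{vi}.
\end{proof}

\section{Proof of Proposition~\ref{prop1}}
\label{sec3}
\begin{proof}
Let $X$ be $\mathrm{CAT}(1)$ with diameter at most $3/2$, and let $a,s>0$. We keep the notation of Section~\ref{sec1}, and put $h:=r_P+r_Q\geq a$ and $w:=u+v$. Appendix~\ref{appB} shows that, everywhere on $X$,
\begin{align}
\label{sph}
w\geq a\,\frac{\pi^2-h^2}{\pi^2-a^2},\qquad\min\{u,v\}\geq a-\frac\pi2.
\end{align}
We also use Jung's theorem~\cite{LS}: a subset of a complete $\mathrm{CAT}(1)$ space with circumradius $\rho<\pi/2$ and diameter $D$ satisfies $\sin\rho\leq\sqrt2\sin(D/2)$. Applied to $X$, it gives $\cos^2\rho\geq\cos(3/2)$, so $\rho<1.31$. Since $\sigma_P,\sigma_Q\leq\rho$, we have $s^2<0.7\pi^2$.

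Suppose that $t:=\TV(P,Q)<a^2/(s^2+a^2)$. Let $\E$ denote expectation under $(P\wedge Q)/(1-t)$, and put
\begin{align}
\eta:=\frac{\pi^2-\E[h^2]}{\pi^2-a^2}\leq1. \nonumber
\end{align}
Then $\E[h^2]-a^2=(1-\eta)(\pi^2-a^2)$, and $\E[w]\geq a\eta$ by \eqref{sph}. For $B\geq0$ and $0<\lambda<1$, the Cauchy--Schwarz inequality gives
\begin{align}
h^2+2Bw+B^2\leq\frac{\phi_{\lambda B}}{\lambda}+\frac{\psi_{(1-\lambda)B}}{1-\lambda}. \nonumber
\end{align}
Integrating, using Lemma~\ref{lem1} and optimizing over $\lambda$, we obtain
\begin{align}
\E[h^2+2Bw+B^2]\leq\frac{s^2+B^2}{1-t}<\frac{(s^2+B^2)(s^2+a^2)}{s^2}. \nonumber
\end{align}
The choice $B=s^2/a$ gives $(1-\eta)(\pi^2-a^2)<2s^2(1-\eta)$. The choice $B=0$ gives $(1-\eta)(\pi^2-a^2)<s^2$. Hence
\begin{align}
\label{two}
s^2>\frac{\pi^2-a^2}{2},\qquad\eta>1-\frac{s^2}{\pi^2-a^2}.
\end{align}

By \eqref{sph}, the functions $u+\pi/2-a$ and $v+\pi/2-a$ are nonnegative. Lemma~\ref{lem1} thus gives $(1-t)\E[w+\pi-2a]\leq\pi-2a$. As $t/(1-t)<a^2/s^2$, it follows that $\eta s^2\leq a(\pi-2a)$. With \eqref{two}, this yields
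\begin{align}
s^2\Bigl(1-\frac{s^2}{\pi^2-a^2}\Bigr)<a(\pi-2a). \nonumber
\end{align}
The left side decreases in $s^2$ for $s^2>(\pi^2-a^2)/2$, so we may replace $s^2$ by $0.7\pi^2$. Writing $x:=a/\pi<1/2$, we get
\begin{align}
0.7(0.3-x^2)\leq\frac{0.7(0.3-x^2)}{1-x^2}<x(1-2x). \nonumber
\end{align}
Thus $1.3x^2-x+0.21<0$. This is impossible, since the discriminant is $1-1.092<0$. Hence \eqref{flat} holds.

For the second statement, let $X$ be the part of the unit sphere in $\Reals^{n+2}$ with nonnegative coordinates. It is a compact $\mathrm{CAT}(1)$ space of diameter $\pi/2$. Let $R$ be uniform on the basis vectors $e_1,\dots,e_n$, and let
\begin{align}
P=\tfrac45R+\tfrac15\delta_{e_{n+1}},\qquad Q=\tfrac45R+\tfrac15\delta_{e_{n+2}}. \nonumber
\end{align}
For $y\in X$, we have $0\leq\pi/2-d(y,e_i)\leq\pi y_i/2$ and $n^{-1}\sum_{i\leq n}y_i\leq n^{-1/2}$. So $F_R\to\pi^2/4$ uniformly as $n\to\infty$. It follows that $d(m_P,e_{n+1})$ and $d(m_Q,e_{n+2})$ tend to $0$, that $a\to\pi/2$, and that $s^2\to4\pi^2/5$. The right side of \eqref{flat} tends to $5/21$, while $\TV(P,Q)=1/5$.
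\end{proof}

\appendices
\section{Proof of Lemma~\ref{lem5}}
\label{appA}
\begin{proof}
We perturb by squared distances as in~\cite{BP}, and use a Baire category argument as in~\cite{DGZ}. Let $\set{M}$ be the set of finite nonnegative measures with finite second moments. It is complete for the distance given by $\|\mu\|:=\int(1+d(o,x)^2)\dif|\mu|$, and
\begin{align}
\label{cont}
|F_\mu(y)-F_{\mu'}(y)|\leq2(1+d(o,y)^2)\|\mu-\mu'\|.
\end{align}
For $0<\epsilon\leq1$, let $S(\mu,\epsilon)$ be the set on which $F_P+F_\mu<\inf(F_P+F_\mu)+\epsilon$. Its points satisfy $F_P(y)\leq F_P(o)+\|\mu\|+1$. Since $d(o,y)\leq\sqrt{F_P(o)}+\sqrt{F_P(y)}$, these sets stay in a fixed ball when $\|\mu\|$ is bounded. Let $\set{U}_n$ be the set of $\mu$ for which some $S(\mu,\epsilon)$ has diameter less than $1/n$.

The set $\set{U}_n$ is open. Indeed, if $\mu'$ is close to $\mu$, then \eqref{cont} gives $|F_\mu-F_{\mu'}|<\epsilon/3$ on that ball, so $S(\mu',\epsilon/3)\subset S(\mu,\epsilon)$.

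It is also dense. Given $\mu$, choose $y\in S(\mu,\epsilon^2)$ and put $\mu':=\mu+\epsilon\delta_y$. Every $y'\in S(\mu',\epsilon^2)$ satisfies $\epsilon\,d(y,y')^2<2\epsilon^2$. Thus $\mu'\in\set{U}_n$ for small $\epsilon$, and $\mu'\to\mu$ as $\epsilon\to0$.

For $\mu\in\bigcap_n\set{U}_n$, every minimizing sequence of the continuous function $F_P+F_\mu$ is Cauchy, so the infimum is attained. The same construction applies to $Q$. By Baire's theorem, the intersection of all these sets for $P$ and $Q$ is dense in $\set{M}$. It therefore contains a sequence tending to $0$.
\end{proof}

\section{Derivation of \eqref{sph}}
\label{appB}
If $x=m_P$ or $x=m_Q$, then $w=h=a$ and $u,v\geq0$. For any other $x$, let $\alpha$ and $\beta$ be the angles corresponding to $m_P$ and $m_Q$ in the comparison triangle on the unit sphere. Comparison and \eqref{angle} give $u\geq r_P\cos\alpha$ and $v\geq r_Q\cos\beta$, where
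\begin{align}
\cos\alpha=\frac{\cos r_Q-\cos a\cos r_P}{\sin a\sin r_P},\qquad\cos\beta=\frac{\cos r_P-\cos a\cos r_Q}{\sin a\sin r_Q}. \nonumber
\end{align}
Put $\delta:=|r_P-r_Q|$, so that $\delta\leq a\leq h<\pi$ and $\delta<h$. The addition formulas give
\begin{align}
(r_P\cos\alpha+r_Q\cos\beta)\sin a=\frac{h\sin h\,(\cos\delta-\cos a)+\delta\sin\delta\,(\cos a-\cos h)}{\cos\delta-\cos h}. \nonumber
\end{align}
Define $G$ on $[-1,1]$ by $G(\cos\theta):=\theta\sin\theta$ for $0\leq\theta\leq\pi$. The right side above is the value at $\cos a$ of the chord of $G$ over $[\cos h,\cos\delta]$. We have $G'(\cos\theta)=-1-\theta\cot\theta$, and $\theta\cot\theta$ decreases, so $G$ is concave. Replacing the chord by the one over $[\cos h,1]$ can only lower this value. Hence
\begin{align}
w\geq\frac{h\sin h\,(1-\cos a)}{\sin a\,(1-\cos h)}=h\cot\frac h2\,\tan\frac a2. \nonumber
\end{align}
As a power series in $h^2$, the function $h\cot(h/2)$ has negative coefficients apart from its constant term. The last expression is therefore concave in $h^2$. It equals $a$ at $h=a$ and $0$ at $h=\pi$, which proves the first inequality in \eqref{sph}.

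If $r_P\leq\pi/2-a$, then $-u\leq r_P\leq\pi/2-a$. Otherwise, $\cos r_Q\geq0$ and the monotonicity of $\theta\cot\theta$ give
\begin{align}
-u\leq r_P\cot r_P\cot a\leq\Bigl(\frac\pi2-a\Bigr)\tan a\cot a=\frac\pi2-a. \nonumber
\end{align}
The bound for $v$ follows by symmetry.

\end{document}
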